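# MODAL CLOSED FORMS FOR THE MSE OF DISTRIBUTED LMS WITH DEPENDENT DATA AND SMALL STEP-SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error covariance of the consensus-based distributed least-mean square (D-LMS) algorithm is determined for regressors and observation noise that may be non-Gaussian and correlated in time, across sensors, and with each other. The data must be stationary, collectively exciting, and satisfy a mixing and a concentration condition. Both conditions hold for ARMA processes with sub-Gaussian innovations. Links may carry white noise, and the parameter may follow a random walk. For a fixed network and penalty and a small step-size $\mu$, the covariance is an explicit sum over Laplacian eigenspaces. Measured against the size of the noise and initial error, the remainder is $O(\sqrt\mu)$ uniformly in time and $O(\mu)$ in steady state. Neither order can be improved. The formula shows that link noise leaves an error floor as $\mu\to0$, and it gives the optimal step-size for slow drift and weak link noise.

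*Index Terms*— Distributed estimation, LMS algorithm, dependent data, noisy links, averaging.

## 1. INTRODUCTION

Sensors that fit a model to a time series build their regressors from overlapping samples, so their data are rarely independent. For D-LMS, however, the available mean-square error (MSE) formulas were proved under independence. Mateos, Schizas and Giannakis [1] obtained an exact covariance recursion for white Gaussian regressors, and treated a variant without bridge sensors in [2]. With $J$ sensors and $p$ parameters, the steady state in [1] involves the inverse of a matrix of order $(2Jp)^2$. Its accuracy for correlated data is argued heuristically from the trajectory-locking result of [3], and a formula for the best step-size is left open.

Later work on primal-dual methods includes small-step formulas for white data and ideal links, with a dual step proportional to $\mu$ [4]. It also includes $\mathcal H_2$ norms of saddle-point flows with deterministic coefficients [5], and error bounds for the alternating-direction method of multipliers with noisy messages [6]. Dependent data are well understood for single filters [7], [8], [9] and for primal network algorithms [10]. A recent variance expansion for a primal method with independent data is given in [11]. The dependent-data theory does not apply directly to D-LMS, because its multipliers are updated with a gain that stays fixed as $\mu\to0$. Its errors therefore oscillate at frequencies of order $\sqrt\mu$ while decaying at a rate of order $\mu$.

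This paper uses that separation of scales to obtain the MSE at every time instant (Proposition 1). Under assumptions (a1)-(a4) below, and for small $\mu$, it advances on [1], [2] in three ways: (i) independence, Gaussianity and nonsingular local covariances are not needed; (ii) the large inverse is replaced by one term per Laplacian eigenvalue; and (iii) the remainder has the best possible order. To my knowledge, this is the first proved MSE formula for D-LMS with temporally dependent data.

The formula also settles the points left informal in [1]. The white Gaussian prediction extends to correlated regressors when the observation noise is white and independent of them, and can fail otherwise. Noisy links create a floor that the scaling argument in [1, Sec. 5.2] misses. Finally, the optimal step-size becomes explicit when drift and link noise are small.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\xi\|_r:=(E\|\xi\|^r)^{1/r}$. The symbols col, bdiag, $\otimes$ and $\dagger$ denote stacking, a block diagonal matrix, the Kronecker product and the pseudo-inverse. Put $\operatorname{sym}Y:=Y+Y^T$ and $\delta:=\sqrt\mu$. Unless stated otherwise, $C$, $\mu_0$ and the constants in $O(\cdot)$ depend only on the network, the penalty $c$, and the joint law of the regressors and observation noise.

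## 2. PROBLEM STATEMENT AND D-LMS ALGORITHM

### 2.1. Data Model

Sensor $j\in\{1,\dots,J\}$ has a regressor $h_j(t)\in\mathbb R^p$ and observes $x_j(t)=h_j^T(t)s_0(t-1)+\epsilon_j(t)$. The noises $\eta(t)$ and $\bar\eta(t)$ affect the links described in Section 2.2. Assume that:

**(a1)** The data $\{h_j(t),\epsilon_j(t)\}_{j=1}^J$, $t\in\mathbb Z$, are jointly strictly stationary. With $R_{h_j}:=E[h_jh_j^T]$, it holds that $\sum_jR_{h_j}\succ0$ and $\sum_jE[h_j\epsilon_j]=0$.

**(a2)** $s_0(t)=s_0(t-1)+\zeta(t)$. The sequences $\zeta,\eta,\bar\eta$ are zero-mean, white, mutually uncorrelated and jointly independent of the data. Their covariances $R_\zeta,R_\eta,R_{\bar\eta}$ may be zero.

For a constant parameter, the last condition in (a1) just says that $s_0$ minimizes the network's least-squares cost. Define
$$H(t):=\operatorname{bdiag}(h_j(t)h_j^T(t)),\qquad R_h:=E[H(t)],\qquad \tilde H(t):=H(t)-R_h,$$
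$$r:=E[\operatorname{col}(h_j\epsilon_j)],\qquad g(t):=2\operatorname{col}(h_j(t)\epsilon_j(t))-2r .$$
Let $d(t)$ list the entries of $\tilde H(t)$ and $g(t)$, and let $\mathcal F_t$ be generated by the data up to time $t$. Dependence and tails are restricted as follows.

**(a3)** There is a nonincreasing sequence $\gamma_i$ with $\sum_ii^2\gamma_i<\infty$ such that, for $0\le i\le i'$,
$$\|E[d(i)\mid\mathcal F_0]\|_{16}\le\gamma_i,\qquad \|E[d(i)d^T(i')\mid\mathcal F_0]-E[d(i)d^T(i')]\|_2\le\gamma_i .$$

**(a4)** There is a constant $K$ such that, for all $n\ge1$, $\theta\le1/K$ and deterministic matrices with $\|Y_t\|\le\theta$,
$$E\exp\Big(\sum_{t=1}^n\operatorname{tr}(Y_t\tilde H(t))\Big)\le Ke^{K\theta^2n}.$$

By (a3), $\Gamma_i:=E[g(t+i)g^T(t)]$ is $O(\gamma_{|i|})$. Hence the long-run covariance $\Gamma:=\sum_{i\in\mathbb Z}\Gamma_i$ exists.

**Remark 1** Appendix A verifies (a3)-(a4) for stable vector ARMA data with independent sub-Gaussian innovations, and for bounded $\phi$-mixing data with $\sum_i i^2\phi_i<\infty$. The first class contains the simulated data of [1]. It also contains the spectrum estimation example of [1] when the driving noises are sub-Gaussian and $s_0$ is the least-squares solution. If the observation noise is independent of the regressors, it enters the error covariance only through its second-order statistics, so it may be taken to be Gaussian. The white Gaussian setting of [1] is therefore included.

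### 2.2. The D-LMS Algorithm

Let $\mathcal B$ be the set of bridge sensors, and $\mathcal N_b\ni b$ the neighborhood of $b\in\mathcal B$. Link variables have one block in $\mathbb R^p$ per pair $(b,j)$ with $j\in\mathcal N_b$. Let $S$ copy the estimate of sensor $j$ to all pairs $(b,j)$. Let $\Pi$ be the orthogonal projector that averages over $j\in\mathcal N_b$ for each $b$. Set
$$M:=(I-\Pi)S,\qquad A:=M^TM .$$
Then $A$ is the Laplacian in [1, eq. (9)]. The bridges are assumed to connect the network, which means that $\ker A=\{\mathbf 1_J\otimes s: s\in\mathbb R^p\}$.

With $s(t):=\operatorname{col}(s_j(t))$ and $e_j(t):=x_j(t)-h_j^T(t)s_j(t-1)$, recursions (4)-(6) of [1] become, for $t\ge0$,
$$\begin{aligned}
\bar s(t)&=\Pi\big(c^{-1}v(t-1)+Ss(t)+\bar\eta(t)\big),\\
v(t)&=v(t-1)+c\big(Ss(t)-\bar s(t)-\eta(t)\big),\\
s(t+1)&=s(t)+\mu\big[2\operatorname{col}(h_j(t+1)e_j(t+1))-S^T(2v(t)-v(t-1))\big].
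\end{aligned}\tag{1}$$
Here $c>0$ is fixed, $v(-1)=0$, and $s(0),s_0(0)$ are deterministic. The noise $\bar\eta$ corrupts messages sent to the bridges, and $\eta$ corrupts their replies.

## 3. ANALYSIS PRELIMINARIES

### 3.1. Error-form D-LMS

A suitable scaling of the multipliers turns (1) into a weakly damped rotation. With $W:=(cA)^{1/2}$, define
$$y_1(t):=s(t)-\mathbf 1_J\otimes s_0(t),\qquad y_2(t):=\delta W^\dagger\big(M^Tv(t-1)-2r\big).$$
The state $y=\operatorname{col}(y_1,y_2)$ lies in $\mathbb R^{Jp}\times\operatorname{range}A$, and all $2\times2$ block matrices below act on this space. Let
$$Q:=\begin{bmatrix}I\\0\end{bmatrix},\quad G:=\begin{bmatrix}0&-W\\W&0\end{bmatrix},\quad D:=\begin{bmatrix}2R_h+2cA&0\\0&0\end{bmatrix},$$
$$\bar\Phi:=I+\delta G-\delta^2D,\qquad \Phi(t):=\bar\Phi-2\mu Q\tilde H(t)Q^T .$$
Finally, put $\tilde\eta(t):=cS^T\Pi(\eta(t)+\bar\eta(t))$ for $t\ge0$, and $\tilde\eta(-1):=0$.

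**Lemma 1:** *Under (a1)-(a2) and for $t\ge0$,*
$$y(t+1)=\Phi(t+1)y(t)+\mu Qg(t+1)+w(t+1),\tag{2}$$
$$w(t+1):=\begin{bmatrix}\mu\big(2cM^T\eta(t)+2\tilde\eta(t)-\tilde\eta(t-1)\big)-\mathbf 1_J\otimes\zeta(t+1)\\-\delta cW^\dagger M^T\eta(t)\end{bmatrix}.\tag{3}$$

*Proof:* Eliminating $\bar s(t)$ gives $v(t)=(I-\Pi)v(t-1)+cMs(t)-c\eta(t)-c\Pi\bar\eta(t)$. Hence
$$S^T\Pi v(t)=-\tilde\eta(t),\qquad M^Tv(t)=M^Tv(t-1)+cAy_1(t)-cM^T\eta(t).$$
The second identity yields the second row of (2). By (a1), $r\in\operatorname{range}A$, so $\mu(M^Tv(t-1)-2r)=\delta Wy_2(t)$. The first row follows from the last line of (1), using $S^T=M^T+S^T\Pi$ and
$$2\operatorname{col}(h_je_j)(t+1)=-2H(t+1)y_1(t)+2r+g(t+1).\qquad\blacksquare$$

### 3.2. Performance Metrics

Write $R_y(t):=E[y(t)y^T(t)]$, and let $y_{1,j}$ be the $j$-th block of $y_1$. The local mean-square deviation and excess MSE are
$$\mathrm{MSD}_j(t):=E\|y_{1,j}(t)\|^2,\qquad \mathrm{EMSE}_j(t):=E[(h_j^T(t)y_{1,j}(t-1))^2].$$
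Their averages over $j$ are denoted by $\mathrm{MSD}(t)$ and $\mathrm{EMSE}(t)$. The MSD is read from $[R_y(t)]_{11}$. The EMSE needs a separate estimate, because $h_j(t)$ and $y_{1,j}(t-1)$ are dependent.

### 3.3. Laplacian Modes

Let $0=\lambda_0<\lambda_1<\cdots$ be the distinct eigenvalues of $A$. Let the columns of $U_k$ be an orthonormal basis of the $k$-th eigenspace, with $U_0=J^{-1/2}\mathbf 1_J\otimes I_p$. Define
$$R_k:=U_k^TR_hU_k,\quad B_k:=2R_k+c\lambda_kI,\quad D_0:=B_0,\quad D_k:=B_k/2\ \ (k\ge1).$$
Every $B_k$ is positive definite by (a1). Put $\alpha_0:=\min_k\lambda_{\min}(D_k)$ and $\alpha:=\alpha_0/32$.

Let $\hat D$ act as $D_k$ on the $k$-th eigenspace in each component of the state. Then $\hat D$ commutes with the skew-symmetric $G$, and $\Psi:=\exp(\delta G-\mu\hat D)$ has norm $e^{-\alpha_0\mu}$. Let $\langle Y\rangle$ be the long-time average of $e^{sG}Ye^{-sG}$ over $s$.

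**Lemma 2:** *Under (a1) and for $0<\mu\le\mu_0$:*

*(i) There is $T=I+O(\delta)$ with $T\bar\Phi T^{-1}=\Psi+O(\delta^3)$.*

*(ii) $\|\bar\Phi^t\|\le Ce^{-2\alpha\mu t}$ and $\|\bar\Phi^t-\Psi^t\|\le C\delta e^{-2\alpha\mu t}$.*

*(iii) The maps*
$$\mathcal K_\delta[Y]:=\mu\sum_{t\ge0}\bar\Phi^tY(\bar\Phi^t)^T,\qquad \mathcal K_0[Y]:=\int_0^\infty e^{-s\hat D}\langle Y\rangle e^{-s\hat D}ds$$
*satisfy $\mathcal K_\delta=\mathcal K_0+O(\delta)$. For symmetric $Y$,*
$$[\mathcal K_\delta[Y]]_{11}=[\mathcal K_0[\operatorname{bdiag}(Y_{11},Y_{22})]]_{11}+O(\mu\|Y\|+\delta\|Y_{12}\|).$$

The proof is in Appendix B. Part (i) is a classical averaging transformation [12]. The gain from $\delta$ to $\mu$ in (iii) comes from a symmetry of $\bar\Phi$.

## 4. MSE PERFORMANCE

### 4.1. MSE Stability

Let $\Phi(t,s):=\Phi(t)\cdots\Phi(s+1)$, with $\Phi(t,t):=I$.

**Lemma 3:** *Under (a1), (a4) and for $0<\mu\le\mu_0$, $\|\Phi(t,s)\|_{32}\le Ce^{-2\alpha\mu(t-s)}$ for all $t\ge s$.*

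Appendix C proves this by blocking, in the spirit of [8]. To describe the forcing, define
$$\Gamma':=\Gamma+c^2S^T\Pi R_{\bar\eta}\Pi S,$$
$$N':=\mu\Gamma'+\mu^{-1}(\mathbf 1_J\mathbf 1_J^T)\otimes R_\zeta,\qquad N'':=c^2W^\dagger M^TR_\eta MW^\dagger .\tag{4}$$
The sizes of the noise and of the transient are measured by
$$\nu:=\mu(1+\|R_{\bar\eta}\|)+\|R_\eta\|+\|R_\zeta\|/\mu,\qquad \beta_t:=\|y(0)\|e^{-\alpha\mu t},\qquad \rho_t:=\nu+\beta_t+\beta_t^2 .$$
Appendix D reduces (2) to a deterministic recursion.

**Lemma 4:** *Under (a1)-(a4) and for $0<\mu\le\mu_0$, there is a symmetric $V$ with*
$$V_{11}/\mu=N'+O(\mu\nu),\qquad V_{22}/\mu=N'',\qquad V_{12}/\mu=O(\delta\nu),\tag{5}$$
*such that the solution of $P(t+1)=\bar\Phi P(t)\bar\Phi^T+V$, $P(0)=y(0)y^T(0)$, obeys $\|R_y(t)-P(t)\|\le C\mu\rho_t$. Moreover,*
$$\mathrm{EMSE}_j(t+1)=\operatorname{tr}\big(R_{h_j}E[y_{1,j}(t)y_{1,j}^T(t)]\big)+O(\mu\rho_t).$$

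### 4.2. MSE Evolution

For each mode, put $N_k:=U_k^T(N'+N'')U_k$, and let $X_k$ solve
$$B_kX_k+X_kB_k=N_k .\tag{6}$$
If $U_k$ is chosen so that $B_k$ is diagonal, then $[X_k]_{il}=[N_k]_{il}/([B_k]_{ii}+[B_k]_{ll})$. With $\omega_k:=\sqrt{\mu c\lambda_k}$ and $\Lambda_k(t):=e^{-\mu tD_k}$, define
$$\bar y(t):=\sum_kU_k\Lambda_k(t)U_k^T\big[y_1(0)\cos\omega_kt-y_2(0)\sin\omega_kt\big],$$
$$\Sigma(t):=\bar y(t)\bar y^T(t)+\sum_kU_k\big[X_k-\Lambda_k(t)X_k\Lambda_k(t)\big]U_k^T ,\tag{7}$$
where $y_2(0)=-2\delta W^\dagger r$. Let $\Sigma_j(t)$ be the $j$-th $p\times p$ diagonal block of $\Sigma(t)$. The main result follows.

**Proposition 1:** *Under (a1)-(a4), there are $\mu_0>0$ and $C$, depending only on the network, $c$ and the law of the data, such that for all $0<\mu\le\mu_0$ and $t\ge0$,*
$$\big\|E[y_1(t)y_1^T(t)]-\Sigma(t)\big\|\le C\Big[\mu\nu+\sqrt\mu\,e^{-\alpha\mu t}\big(\nu+\|y_1(0)\|^2\big)\Big].\tag{8}$$
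*The same bound holds for $|\mathrm{MSD}_j(t)-\operatorname{tr}\Sigma_j(t)|$ and $|\mathrm{EMSE}_j(t+1)-\operatorname{tr}(R_{h_j}\Sigma_j(t))|$. The matrix $R_y(t)$ and both metrics converge as $t\to\infty$.*

*Proof:* The recursion in Lemma 4 has the solution
$$P(t)=P_\infty+\bar\Phi^t\big(y(0)y^T(0)-P_\infty\big)(\bar\Phi^t)^T,\qquad P_\infty=\mathcal K_\delta[V/\mu].\tag{9}$$
Let $P_\star:=\mathcal K_0[\operatorname{bdiag}(N',N'')]$. By the averaging rule (15) and $N''U_0=0$, the matrix $P_\star$ acts as $X_k$ on the $k$-th eigenspace in each component. In particular, it commutes with $G$. Lemma 2(iii) and (5) give
$$[P_\infty]_{11}=\sum_kU_kX_kU_k^T+O(\mu\nu),\qquad P_\infty=P_\star+O(\delta\nu).$$

In the second term of (9), replace $\bar\Phi^t$ by $\Psi^t$ and $P_\infty$ by $P_\star$. By Lemma 2(ii), the error is at most $C\delta e^{-\alpha\mu t}(\nu+\|y(0)\|^2)$. Since $Q^T\Psi^ty(0)=\bar y(t)$ and $\Psi^tP_\star(\Psi^t)^T=e^{-\mu t\hat D}P_\star e^{-\mu t\hat D}$, the upper left block becomes $\Sigma(t)+O(\mu\nu)$.

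The error $C\mu\rho_t$ of Lemma 4 is also within (8), because
$$\|y(0)\|^2\le\|y_1(0)\|^2+C\mu,\qquad \mu\beta_t\le\delta e^{-\alpha\mu t}(\mu+\|y(0)\|^2),\qquad \mu\le\nu .$$
This proves (8) and the MSD bound. The last claim of Lemma 4 gives the EMSE bound.

For convergence, take $\zeta,\eta,\bar\eta$ Gaussian and two-sided, which changes none of the quantities considered. By stationarity, one may start at time $-t$ and observe at time $0$. Lemma 3 and Hölder's inequality show that the series obtained by unrolling (2) then converges in $L_4$ as $t\to\infty$. Both $R_y(t)$ and $\mathrm{EMSE}_j(t)$ therefore converge. $\blacksquare$

### 4.3. MSE Performance in Steady-State

**Corollary 1:** *Under the conditions of Proposition 1,*
$$\mathrm{MSD}(\infty)=\frac1{2J}\sum_k\operatorname{tr}(B_k^{-1}N_k)+O(\mu\nu),\qquad \mathrm{EMSE}(\infty)=\frac1{2J}\sum_k\operatorname{tr}(R_kB_k^{-1}N_k)+O(\mu\nu).\tag{10}$$
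*For $R_\zeta=0$ and fixed link covariances,*
$$\lim_{\mu\to0}\mathrm{MSD}(\infty)=\frac c{2J}\sum_{k\ge1}\lambda_k^{-1}\operatorname{tr}\big(B_k^{-1}U_k^TM^TR_\eta MU_k\big).\tag{11}$$
*This limit is positive if and only if $M^TR_\eta M\ne0$. For $R_\eta=\sigma_\eta^2I$ it equals $\frac{c\sigma_\eta^2}{2J}\sum_{k\ge1}\operatorname{tr}B_k^{-1}$.*

*Proof:* Multiply (6) by $B_k^{-1}$ or by $R_kB_k^{-1}$, both of which commute with $B_k$, and take traces. Letting $t\to\infty$ in Proposition 1 gives (10), and (4) then gives (11). The positivity criterion holds because $M^TR_\eta M$ is positive semidefinite and vanishes on $\ker A$. $\blacksquare$

Suppose that $J\ge2$, $\Gamma\ne0$, $R_\eta=\sigma_\eta^2I$ and $R_{\bar\eta}$ is fixed. Then the leading MSD term in (10) is at least a constant times $\nu$, so its relative error is $O(\mu)$.

**Remark 2** In [1, Sec. 5.2] the total noise covariance is treated as $O(\mu^2)$, which would make the error $O(\mu)$ in the absence of drift. By (11), this fails whenever $M^TR_\eta M\neq0$. With spatially uncorrelated link noise, one noisy link from a bridge to another sensor is enough. The reason is that $\eta$ accumulates in the multipliers. Noise sent toward the bridges does not accumulate, and contributes only $O(\mu)$.

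**Remark 3** Suppose that the observation noise is zero-mean, white in time and space, and independent of the regressors. Then $\Gamma=4\operatorname{bdiag}(\sigma_{\epsilon_j}^2R_{h_j})$, whatever the dependence among the regressors. Applying Proposition 1 twice shows that the steady-state metrics are within $O(\mu\nu)$ of their values for independent Gaussian regressors with the same covariances. In this case, the extension anticipated in [1, Remark 2] is valid.

It can fail for colored noise. Take $p=1$, ideal links and no drift. Let all $h_j$ and $\epsilon_j$ be independent Gaussian AR(1) processes with lag-one correlations $\varrho_h$ and $\varrho_\epsilon$. Then $\Gamma$, and hence each leading term in (10), is multiplied by $(1+\varrho_h\varrho_\epsilon)/(1-\varrho_h\varrho_\epsilon)$.

## 5. TRACKING PERFORMANCE

Drift enters (6) only for $k=0$, where $R_0B_0^{-1}=I/2$. Put $q:=\operatorname{tr}R_\zeta$ and
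$$a:=\frac1{2J}\sum_k\operatorname{tr}(R_kB_k^{-1}U_k^T\Gamma'U_k),\qquad f:=\frac1{2J}\sum_k\operatorname{tr}(R_kB_k^{-1}U_k^TN''U_k).$$
Neither $a$ nor $f$ depends on $\mu$. In this section $R_{\bar\eta}$ is fixed, and constants may depend on it. By (10), the steady-state EMSE at step-size $\mu$ is
$$\mathcal E(\mu)=a\mu+f+\frac q{4\mu}+O(\mu^2+\mu\|R_\eta\|+q).\tag{12}$$

**Corollary 2:** *Assume (a1)-(a4), $a>0$ and $q>0$. Put $\chi:=\sqrt q+\|R_\eta\|$ and*
$$\mu^\circ:=\tfrac12\sqrt{q/a}.$$
*There are $\mu_1,\chi_1>0$ with the following property. If $\chi\le\chi_1$, then $\mu^\circ\le\mu_1$, and every $\mu\in(0,\mu_1]$ with $\mathcal E(\mu)\le\mathcal E(\mu^\circ)$ satisfies*
$$\mu=\mu^\circ\big(1+O(\sqrt\chi)\big),\qquad \mathcal E(\mu)=f+\sqrt{aq}\,\big(1+O(\chi)\big).\tag{13}$$
*In particular, (13) holds for any minimizer of $\mathcal E$ on $(0,\mu_1]$.*

*Proof:* Write $\mu=x\mu^\circ$, so that $a\mu+q/(4\mu)=\sqrt{aq}\,(x+1/x)/2$. At $\mu^\circ$ the remainder in (12) is $O(\chi\sqrt q)$. For small $\mu_1$ and $\chi_1$, the remainder at $\mu$ is at most $a\mu/2+C\chi\sqrt q$ in absolute value. Thus $\mathcal E(\mu)\le\mathcal E(\mu^\circ)$ implies $x/4+1/(2x)\le1+C\chi$, which bounds $x$. The remainder at $\mu$ is then $O(\chi\sqrt q)$ as well. It follows that $(x-1)^2/(2x)\le C\chi$, which gives (13). $\blacksquare$

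## 6. AN EXACTLY SOLVABLE TEST

The following example checks (7) by an independent calculation and shows that both orders in (8) are attained. Take any network with $J\ge2$ and $p=1$. Let the $h_j(t)$ be independent fair signs, and let the observation noise be independent white Gaussian with variance $\sigma_\epsilon^2$. Set $R_\eta=\sigma_\eta^2I$ and $R_{\bar\eta}=R_\zeta=0$. Then $H(t)=I$.

For a unit eigenvector $u$ of $A$ with eigenvalue $\lambda>0$, put $x(t):=u^Ty_1(t)$. With $z$ the forward shift, (2) gives
$$\begin{aligned}&\big[z^2-2(1-\mu-\mu c\lambda)z+1-2\mu-\mu c\lambda\big]x(t)\\&\quad=\mu u^T\big[(z-1)g(t+1)+c(2z-1)M^T\eta(t)+(z-1)(2-z^{-1})\tilde\eta(t)\big].\end{aligned}$$
This recursion is stable when $4\mu+3\mu c\lambda<4$. Its three inputs are uncorrelated, since $M^T\Pi=0$. Dropping the last one and using the AR(2) autocovariances gives
$$\lim_{t\to\infty}E[x^2(t)]\ge\frac{8\mu\sigma_\epsilon^2+c\sigma_\eta^2(2-2\mu+3\mu c\lambda)}{(2+c\lambda)(4-4\mu-3\mu c\lambda)},\tag{14}$$
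with equality if $\sigma_\eta=0$.

The value predicted by (6) is $(4\mu\sigma_\epsilon^2+c\sigma_\eta^2)/(2(2+c\lambda))$. It has the same limit as the right side of (14) when $\mu\to0$, confirming that the floor is present. For $\sigma_\eta=0<\sigma_\epsilon$, the exact value is the prediction times $(1-\mu-3\mu c\lambda/4)^{-1}$. The steady-state remainder thus has exact order $\mu\nu$.

Now switch off all noise and take $y_1(0)=u$. Then $x(t)=\varrho^t(\cos\theta t-\varsigma\sin\theta t)$, where
$$\varrho^2=1-\mu(2+c\lambda),\qquad \theta=\sqrt{\mu c\lambda}\,(1+O(\mu)),\qquad \varsigma=\frac{\mu(1+c\lambda)}{\varrho\sin\theta}.$$
At the integer $t$ nearest to $\pi/(4\theta)$, one gets $x^2(t)-u^T\Sigma(t)u=-\varsigma+O(\mu)$. This has exact order $\sqrt\mu$.

## 7. CONCLUDING REMARKS

Under (a1)-(a4) and for small step-sizes, D-LMS behaves as a consensus mode plus one family of damped oscillators for each nonzero Laplacian eigenvalue. To leading order, the data affect the steady state only through $R_h$ and $\Gamma$. The constants $C$ and $\mu_0$ were not made explicit, and they depend on the network, including the gaps between its distinct eigenvalues. For white Gaussian data and large step-sizes, the exact recursion of [1] remains the appropriate tool. Locating the optimal step-size under strong link noise would require the next term of (12), which is not derived here.

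## A. DATA SATISFYING (a3)-(a4)

*Linear processes.* Let the data vector be $\sum_{i\ge0}L_i\xi(t-i)$, where $\|L_i\|\le C\varrho^i$ with $\varrho<1$. Let the $\xi(t)$ be i.i.d., with independent zero-mean sub-Gaussian entries. Replace all innovations up to time $0$ by independent copies. This changes $d(i)$ and $d(i)d^T(i')$ by $O(\varrho^i)$ in every $L_r$, preserves their laws, and makes them independent of $\mathcal F_0$. Hence (a3) holds.

The sum in (a4) is a centered quadratic form $\xi^TY\xi-E[\xi^TY\xi]$ in the innovations. Here $\|Y\|\le C\theta$ and $\operatorname{rank}Y\le nJp$, so $\|Y\|_F^2\le C\theta^2n$. The Hanson-Wright inequality [13] states that its absolute value exceeds $x$ with probability at most
$$2\exp\big(-c_0\min\{x^2/\|Y\|_F^2,\ x/\|Y\|\}\big),$$
where $c_0$ depends only on the sub-Gaussian norms. Integrating this tail against $e^x$ gives (a4) for small $\theta$. Infinite sums are handled by truncation and Fatou's lemma.

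*Bounded $\phi$-mixing data.* If $\xi$ depends on the data from time $i$ onward, then $|E[\xi\mid\mathcal F_0]-E\xi|\le2\phi_i\|\xi\|_\infty$, with $\phi_0:=1$. This gives (a3). The sum in (a4) has $\mathcal F_s$-martingale increments bounded by $C\theta\sum_{t=\max(s,1)}^n\phi_{t-s}$ for $s\le n$. The squares of these bounds sum to at most $C\theta^2n$. Applying Hoeffding's lemma to each increment gives (a4).

## B. PROOF OF LEMMA 2

The diagonal blocks of $e^{sG}$ are $\cos sW$, and the off-diagonal blocks are $\mp\sin sW$. Averaging products of sines and cosines shows that $\langle\operatorname{bdiag}(Y_1,Y_2)\rangle$ is block diagonal and preserves each eigenspace. There it acts as
$$U_0^TY_1U_0\quad(k=0),\qquad \tfrac12U_k^T(Y_1+Y_2)U_k\quad(k\ge1,\text{ in both components}).\tag{15}$$
Since $G^2=-\operatorname{bdiag}(cA,cA)$, this gives $\hat D=\langle D+G^2/2\rangle$.

(i) The map $Y\mapsto YG-GY$ is skew-adjoint for the Frobenius inner product, and $\langle\cdot\rangle$ is the orthogonal projection onto its kernel. Therefore some $Y$ satisfies $YG-GY=D+G^2/2-\hat D$. For $T:=I+\delta Y$,
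$$F:=T\bar\Phi T^{-1}=I+\delta G+\delta^2(G^2/2-\hat D)+O(\delta^3)=\Psi+O(\delta^3).$$

(ii) For small $\mu$, $\|F\|\le e^{-\alpha_0\mu/2}$. Telescoping gives
$$\|F^t-\Psi^t\|\le Ct\delta^3e^{-\alpha_0\mu t/2}\le C\delta e^{-\alpha_0\mu t/4}.$$
Also $\|\bar\Phi^t-F^t\|\le C\delta\|F^t\|$, and (ii) follows.

(iii) By (ii), replacing $\bar\Phi$ by $\Psi$ changes $\mathcal K_\delta$ by $O(\delta)$. Choose a common unitary eigenbasis of $G$ and $\hat D$, with eigenvalues $\mathrm i\theta_l$ and $\hat d_l$. After the replacement, entry $(l,l')$ of $Y$ is multiplied by
$$\frac{\mu}{1-\exp\big(\mathrm i\delta(\theta_l-\theta_{l'})-\mu(\hat d_l+\hat d_{l'})\big)} .$$
As $\delta\downarrow0$, this tends to $1/(\hat d_l+\hat d_{l'})$ if $\theta_l=\theta_{l'}$, and to $0$ otherwise. Thus $\mathcal K_\delta\to\mathcal K_0$.

In vectorized form, $\mathcal K_\delta=\delta^2(I-\bar\Phi\otimes\bar\Phi)^{-1}$ is a rational function of $\delta$. Having a finite limit, it extends analytically to $\delta=0$. Hence $\mathcal K_\delta=\mathcal K_0+O(\delta)$.

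Let $\Theta:=\operatorname{bdiag}(I,-I)$. Changing the sign of $\delta$ turns $\bar\Phi$ into $\Theta\bar\Phi\Theta$, so
$$\mathcal K_{-\delta}[Y]=\Theta\,\mathcal K_\delta[\Theta Y\Theta]\,\Theta .$$
Consequently $[\mathcal K_\delta[Y]]_{11}$ is even in $\delta$ when $Y$ is block diagonal, and odd when the diagonal blocks of $Y$ vanish. Taylor expansion at $0$ and linearity in $Y$ complete the proof. $\blacksquare$

## C. PROOF OF LEMMA 3

Keep $T$ and $F$ from Appendix B, with $\mu$ so small that $\|T\|\|T^{-1}\|\le2$. Then $T\Phi(t)T^{-1}=F+\mu\Xi(t)$, where $\Xi(t):=-2TQ\tilde H(t)Q^TT^{-1}$. Since $H(t)\succeq0$,
$$\|\Xi(t)\|\le\kappa+4\operatorname{tr}\tilde H(t),\qquad \kappa:=8\operatorname{tr}R_h .$$
Let $\varphi(x):=e^x-1-x$. Fix $\tau>0$ so small that
$$\kappa\tau\le1,\qquad e^{-\alpha_0\tau/4}+\varphi(\kappa\tau)\le e^{-\alpha_0\tau/8}.$$
For $\mu\le\tau/2$ and $t>s$, split $(s,t]$ into $L\ge\mu(t-s)/\tau$ segments of length $n:=\lfloor\tau/\mu\rfloor$, the last possibly shorter. To a segment relabeled as $1,\dots,n'$, assign
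$$\xi:=4\mu\Big|\sum_{i=1}^{n'}\operatorname{tr}\tilde H(i)\Big|+\mu\Big\|\sum_{i=1}^{n'}F^{n'-i}\Xi(i)F^{i-1}\Big\| .$$

Expand the product over a full segment in powers of $\Xi$. The term of order zero has norm at most $e^{-\alpha_0\tau/4}$, and that of order one at most $\xi$. Since $\|F\|\le1$, the remaining terms total at most
$$\varphi(\kappa\tau+\xi)\le\varphi(\kappa\tau)+e\,(e^\xi-1).$$
By Bernoulli's inequality, the product therefore has norm at most
$$e^{-\alpha_0\tau/8}+4(e^\xi-1)\le\exp(-\alpha_0\tau/8+C_1\xi),\qquad C_1:=4e^{\alpha_0\tau/8}.$$
The product over a shorter segment has norm at most $e^{1+\xi}$.

Bound the matrix norm in $\xi$ by the sum of the absolute entries. Then $\xi$ is at most the sum of the absolute values of $n_0\le4J^2p^2+1$ forms $\mu\sum_i\operatorname{tr}(Y_i\tilde H(i))$, with deterministic $\|Y_i\|\le C$. Sum over all $2^{n_0L}$ choices of signs, and apply (a4) to the whole interval with $\theta=O(\delta)$. This gives
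$$E\exp\Big(\delta^{-1}\sum_{l=1}^L\xi_l\Big)\le2^{n_0L}Ke^{C\mu nL}\le e^{CL}.$$
When $32C_1\delta\le1$, Jensen's inequality yields $E\exp(32C_1\sum_l\xi_l)\le e^{C\delta L}$. Hence, for small $\mu$,
$$\|\Phi(t,s)\|_{32}\le Ce^{-L(\alpha_0\tau/8-C\delta)}\le Ce^{-\alpha_0\mu(t-s)/16}.\qquad\blacksquare$$

## D. PROOF OF LEMMA 4

Let $m(t)$ and $Z(t)$ be the conditional expectations of $y(t)$ and $y(t)y^T(t)$ given all the data. Put $V_0(t):=E[w(t)w^T(t)]$ and $V_1(t):=E[w(t)w^T(t-1)]$, with $w(0):=0$. Both are $O(\mu\nu)$, and for $t\ge2$ they equal constant matrices $V_0$ and $V_1$. The sequence $w$ is uncorrelated at lags greater than one.

Lemma 2(ii) will be used repeatedly in the forms
$$\|\bar\Phi^i\|\beta_{t-i-1}\le Ce^{-\alpha\mu i}\beta_t,\qquad \|\bar\Phi^i\|^2\rho_{t-i-1}\le Ce^{-2\alpha\mu i}\rho_t .$$

**Step 1: moment bounds.** By (2), $m(t+1)=\Phi(t+1)m(t)+\mu Qg(t+1)$. Let $\bar m(t):=\mu\sum_{s=1}^t\bar\Phi^{t-s}Qg(s)$, and use the standard mixingale decomposition [14]
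$$g(s)=\sum_{i\ge0}\big(E[g(s)\mid\mathcal F_{s-i}]-E[g(s)\mid\mathcal F_{s-i-1}]\big).$$
For fixed $i$, the summands are martingale differences in $s$. For such differences, Burkholder's inequality [14] gives $\|\sum_s\xi_s\|_{16}^2\le C\sum_s\|\xi_s\|_{16}^2$. Hence $\|\bar m(t)\|_{16}\le C\delta\sum_i\gamma_i\le C\delta$. Next,
$$m(t)-\bar m(t)=\Phi(t,0)y(0)-2\mu\sum_{s=1}^t\Phi(t,s)Q\tilde H(s)Q^T\bar m(s-1),$$
$$Z(t)-m(t)m^T(t)=\sum_{s=1}^t\Big[\Phi(t,s)V_0(s)\Phi^T(t,s)+\operatorname{sym}\big(\Phi(t,s)V_1(s)\Phi^T(t,s-1)\big)\Big].$$
In particular, $m(t)$ and $Z(t)$ are $\mathcal F_t$-measurable. By (a4), $\tilde H(s)$ has moments of every order. Lemma 3 and Hölder's inequality now give
$$\|m(t)\|_8\le C(\delta+\beta_t),\qquad \|Z(t)\|_4\le C(\nu+\beta_t^2).\tag{16}$$

**Step 2: correlation of the data with $m$.** Write
$$m(t)=\bar\Phi^ty(0)+\sum_{i=0}^{t-1}\bar\Phi^iu(t-i),\qquad u(s):=\mu Q\big(g(s)-2\tilde H(s)Q^Tm(s-1)\big).\tag{17}$$
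Here $u(s)$ is $\mathcal F_s$-measurable and $\|u(s)\|_2\le C\mu(1+\beta_{s-1})$. Thus, for any scalar $\xi\in L_2$,
$$\|E[(\xi-E\xi)m(t)]\|\le C\mu(1+\beta_t)\sum_{i\ge0}\|E[\xi\mid\mathcal F_{t-i}]-E\xi\|_2 .\tag{18}$$
Taking for $\xi$ the entries of $\tilde H(t+1)$ gives $\|Eu(t+1)\|\le C\mu^2(1+\beta_t)$. By (17), $\|Em(t)\|\le C(\mu+\beta_t)$.

Now take $\xi=d_l(t+1)d_{l'}(t+1+n)$ with $n\ge0$. By (a3) and Hölder's inequality, $\|E[\xi\mid\mathcal F_{t+1}]\|_2\le\gamma_0\gamma_n$. So $|E\xi|\le C\gamma_n$ and, using the second part of (a3), the $i$-th summand in (18) is at most $C\min(\gamma_i,\gamma_n)$. Put $\kappa_n:=\sum_{i\ge0}\min(\gamma_i,\gamma_n)\ge\gamma_n$. Then
$$\|E[d_l(t+1)d_{l'}(t+1+n)m(t)]\|\le C\kappa_n(\mu+\beta_t),\qquad \sum_n\kappa_n=\sum_i(2i+1)\gamma_i<\infty .\tag{19}$$
Substituting (17) and applying (19) to the terms containing $\tilde H$ gives
$$E[g(t+1)m^T(t)]\bar\Phi^T=\mu\sum_{i=1}^t\Gamma_iQ^T(\bar\Phi^i)^T+O(\mu\rho_t).\tag{20}$$

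**Step 3: correlation of the data with $Z$.** Let $\Delta(t+1):=Z(t+1)-\bar\Phi Z(t)\bar\Phi^T$. Abbreviate $\hat H=Q\tilde H(t+1)Q^T$, $\hat g=Qg(t+1)$, $m=m(t)$ and $Z=Z(t)$. From (2),
$$\begin{aligned}\Delta(t+1)={}&\mu\operatorname{sym}(\hat gm^T\bar\Phi^T)-2\mu\operatorname{sym}(\hat HZ\bar\Phi^T)+4\mu^2\hat HZ\hat H-2\mu^2\operatorname{sym}(\hat gm^T\hat H)\\&+\mu^2\hat g\hat g^T+V_0(t+1)+\operatorname{sym}\big(V_1(t+1)\Phi^T(t+1)\big).\end{aligned}\tag{21}$$
By (16), every term after the first has $L_2$ norm at most $C\mu\rho_t$. Multiply
$$Z(t)=\bar\Phi^tZ(0)(\bar\Phi^t)^T+\sum_{i=0}^{t-1}\bar\Phi^i\Delta(t-i)(\bar\Phi^i)^T$$
by $d_l(t+1)$ and take expectations. The initial term is deterministic and contributes nothing. By (19), the first term of $\Delta(t-i)$ contributes $O(\kappa_{i+1}\mu\rho_t)$. Conditioning on $\mathcal F_{t-i}$ shows that its other terms contribute $O(\gamma_{i+1}\mu\rho_t)$. Summing over $i$,
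$$\|E[d_l(t+1)Z(t)]\|\le C\mu\rho_t .\tag{22}$$
Since $\mathrm{EMSE}_j(t+1)$ is the expected trace of $h_j(t+1)h_j^T(t+1)$ times the $j$-th diagonal block of $[Z(t)]_{11}$, (22) proves the EMSE claim.

**Step 4: the recursion.** Take expectations in (21). Use (20) for the first term, (22) for the second, (16) for the third, and (19) with $n=0$ for the fourth. With
$$V:=\mu^2\Big[Q\Gamma_0Q^T+\sum_{i\ge1}\operatorname{sym}\big(Q\Gamma_iQ^T(\bar\Phi^i)^T\big)\Big]+V_0+\operatorname{sym}(V_1\bar\Phi^T),\tag{23}$$
the result is
$$\|R_y(t+1)-\bar\Phi R_y(t)\bar\Phi^T-V\|\le C\Big(\mu^2\rho_t+\mu^2\sum_{i>t}\gamma_i+\mu\nu\,1_{\{t=0\}}\Big).$$
Propagated through $\bar\Phi$ and summed, these three errors total $O(\mu\rho_t)$, $O(\mu^2)$ and $O(\mu\nu)$, respectively. Therefore $\|R_y(t)-P(t)\|\le C\mu\rho_t$.

**Step 5: the blocks of $V$.** The powers of $\bar\Phi$ are bounded, and $\bar\Phi-I=O(\delta)$. Hence, uniformly in $i$,
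$$\bar\Phi^i-I=O(i\delta),\qquad \bar\Phi^i-I-i(\bar\Phi-I)=O(i^2\mu).$$
It follows that $[\bar\Phi^i]_{11}=I+O(i^2\mu)$ and $[\bar\Phi^i]_{21}=O(i\delta)$. Now use $\sum_ii^2\gamma_i<\infty$ and (3). The four sources contribute additively to (23), as follows.

| Source | $V_{11}$ | $V_{12}$ | $V_{22}$ |
|---|---|---|---|
| $g$ | $\mu^2\Gamma+O(\mu^3)$ | $O(\mu^2\delta)$ | $0$ |
| $\zeta$ | $(\mathbf 1_J\mathbf 1_J^T)\otimes R_\zeta$ | $0$ | $0$ |
| $\bar\eta$ | $\mu^2(\Gamma'-\Gamma)+O(\mu^3\Vert R_{\bar\eta}\Vert)$ | $O(\mu^2\delta\Vert R_{\bar\eta}\Vert)$ | $0$ |
| $\eta$ | $O(\mu^2\Vert R_\eta\Vert)$ | $O(\mu\delta\Vert R_\eta\Vert)$ | $\mu N''$ |

For the third row, $\bar\eta$ contributes $5\mu^2Q(\Gamma'-\Gamma)Q^T$ to $V_0$ and $-2\mu^2Q(\Gamma'-\Gamma)Q^T$ to $V_1$. For the fourth row, the contribution of $\eta$ to $V_1$ has upper blocks $O(\mu^2\|R_\eta\|)$ and $O(\mu\delta\|R_\eta\|)$, and its lower blocks vanish. Adding the rows and dividing by $\mu$ gives (5). $\blacksquare$

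## E. REFERENCES

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Closed-form MSE performance of the distributed LMS algorithm," in *Proc. IEEE Digital Signal Processing Workshop*, 2009.

[2] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Performance analysis of the consensus-based distributed LMS algorithm," *EURASIP J. Advances in Signal Processing*, Art. 981030, 2009.

[3] I. D. Schizas, G. Mateos, and G. B. Giannakis, "Distributed LMS for consensus-based in-network adaptive processing," *IEEE Trans. on Signal Processing*, vol. 57, 2009.

[4] Z. J. Towfic and A. H. Sayed, "Stability and performance limits of adaptive primal-dual networks," *IEEE Trans. on Signal Processing*, vol. 63, 2015.

[5] J. W. Simpson-Porco, B. K. Poolla, N. Monshizadeh, and F. Dörfler, "Input-output performance of linear-quadratic saddle-point algorithms with application to distributed resource allocation problems," arXiv:1803.02182, 2018.

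[6] L. Majzoobi, F. Lahouti, and V. Shah-Mansouri, "Analysis of distributed ADMM algorithm for consensus optimization in presence of node error," arXiv:1901.02436, 2019.

[7] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. on Automatic Control*, vol. 40, 1995.

[8] L. Guo, L. Ljung, and G.-J. Wang, "Necessary and sufficient conditions for stability of LMS," *IEEE Trans. on Automatic Control*, vol. 42, 1997.

[9] R. Aguech, E. Moulines, and P. Priouret, "On a perturbation approach for the analysis of stochastic tracking algorithms," *SIAM J. Control and Optimization*, vol. 39, 2000.

[10] S. Xie and L. Guo, "Analysis of distributed adaptive filters based on diffusion strategies over sensor networks," *IEEE Trans. on Automatic Control*, vol. 63, 2018.

[11] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

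[12] J. A. Sanders, F. Verhulst, and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, Springer, 2007.

[13] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, vol. 18, 2013.

[14] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.
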